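# Slow Rates for Multi-label Learning with the Tail Sum of Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast empirical risk minimization (ERM) converges when a linear multi-label predictor is regularized by the sum of its singular values beyond the $\theta$-th. Xu et al. (2014) proposed this tail sum in order to converge faster than with the trace norm. We show that the opposite can happen, even when the distribution stays fixed as the sample size $n$ grows. The trace norm and the rank constraint have excess risk of order $1/n$ on every fixed distribution. With $L$ labels and $L$ features, the tail sum with $\theta=1$ can have excess risk $n^{-L/(2L-1)}$. When $\theta$ is a constant fraction of $L$, its worst rate is $n^{-1/2-\epsilon}$ with
$$2^{-O(L^2)}\le\epsilon\le 2^{-\Omega(L^2/\log^2L)}.$$
The examples have binary labels and almost isotropic features. They also show that conditional singular value thresholding has no linear convergence rate, even near a global minimizer.

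## 1. Introduction

A multi-label predictor assigns several labels to each example, and correlations between the labels are often modeled by a weight matrix of low rank. Two standard ways to obtain such a matrix are to constrain its rank and to regularize its trace norm (Yu et al., 2014). Between them lies the tail sum of the singular values, also called the truncated nuclear norm (Hu et al., 2013).

Motivated by local Rademacher complexity (Bartlett et al., 2005), Xu et al. (2014) argued that controlling the tail sum gives excess risk $O(\log n/n)$ when the singular values decay quickly. They also expected their thresholding algorithm to converge like the gradient method. Li et al. (2019) carried the approach over to general vector-valued learning.

The tail sum is not convex. For nonconvex classes, ERM generally cannot beat $n^{-1/2}$ *uniformly* over distributions (Mendelson, 2008b). Such bounds let the distribution change with $n$, and they do not separate the tail sum from the rank constraint. For a *fixed* target, the rate is fast provided the target stays away from those with several best approximations (Mendelson and Williamson, 2002; Mendelson, 2008a). Slower rates are known to arise from flat minima. Watanabe (2010) obtained $n^{-2/3}$ for Bayesian estimation on a specially designed curve, and Eltzner and Huckemann (2019) studied a similar effect for means on spheres.

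These results do not say how flat a minimum can be when the class is the given tail-sum class, the loss is squared, and only the distribution may be chosen. General estimates bound the order of flatness by an exponential in the number of matrix entries. They have been applied to rank constraints by Yu et al. (2022) and Chen et al. (2025). We know of no earlier lower bound for the tail sum.

In this paper, we show that the tail sum almost attains the general estimate. We construct global minimizers of order $2(L-\theta+1)$ for every $1\le\theta\le L-3$, and of order $2^{\Omega(L^2/\log^2L)}$ when $\theta$ is a constant fraction of $L$. By comparison, error bounds for $L\times L$ linear matrix inequalities never need an order beyond $2^{O(L)}$ (Sturm, 2000). The main step shows that the least squares objective can reproduce any equation built from matrix sums and products. Lower bounds for the estimator and for the algorithm follow.

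## 2. Fast and Slow Convergence Rates

Let $(x_i,y_i)$, $i\le n$, be i.i.d., with $x\in\mathbb R^d$, $\|x\|\le1$, $\mathbb E xx^T\succ0$ and $y\in\{0,1\}^L$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the trace norm. For $W\in\mathbb R^{d\times L}$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, and $0\le\theta<\min(d,L)$, put
$$\mathcal L(W)=\tfrac12\mathbb E\|y-W^Tx\|^2,\qquad T_\theta(W)=\sum_{j>\theta}\lambda_j(W).$$

We treat two forms of the regularizer $\phi$.

- In the *constrained* form, $\phi=0$ where $T_\theta\le\tau$, and $\phi=\infty$ elsewhere.
- In the *penalized* form, $\phi=CT_\theta$.

Thus $\theta=0$ gives the trace norm and $\tau=0$ gives the rank constraint. Let $F=\mathcal L+\phi$, with minimum $F^*$ and compact set of minimizers $\mathcal M$. Let $\widehat W$ be any minimizer of $\widehat{\mathcal L}+\phi$, where $\widehat{\mathcal L}$ is the empirical risk. We study
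$$\mathcal E_n=F(\widehat W)-F^*.$$
This is the usual excess risk in the constrained form, and the excess regularized risk in the penalized form.

The distribution and the parameters do not change with $n$. Constants $c>0$, and those in $O(\cdot)$ and $\asymp$, may depend on them. Constants in bounds on orders and on program lengths are absolute.

The difference $\Delta=\widehat{\mathcal L}-\mathcal L$ equals $\frac12\langle W,S_nW\rangle-\langle B_n,W\rangle$ plus a constant, where
$$S_n=\tfrac1n\sum_i x_ix_i^T-\mathbb Exx^T,\qquad B_n=\tfrac1n\sum_i x_iy_i^T-\mathbb Exy^T.$$
When these are small, comparison with $W=0$ places $\widehat W$ in a fixed ball, which we take to contain a neighborhood of $\mathcal M$. On that ball $\Delta$ is $O(\|S_n\|+\|B_n\|)$-Lipschitz. Moreover, for every $W$,
$$0\le\mathcal E_n\le F(W)-F^*+\Delta(W)-\Delta(\widehat W).\tag{1}$$

The upper bounds follow from known tools.

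**Theorem 1 (Kurdyka and Spodzieja, 2014).** *Let $h$ be a polynomial map on $\mathbb R^r$ of degree at most $D$ that has a zero. On every bounded set, $\|h(\xi)\|\ge c\operatorname{dist}(\xi,h^{-1}(0))^{D(6D-3)^{r-1}}$.*

**Theorem 2.** *For every distribution and both forms, $\mathcal E_n=O_P(n^{-\frac12-\frac1{2p-2}})$ with $p=4\cdot21^{4dL}$. For the trace norm and for the rank constraint, $\mathcal E_n=O_P(1/n)$.*

**Proof.** Suppose that on bounded sets
$$F(W)-F^*\ge c\operatorname{dist}(W,\mathcal M)^p.\tag{2}$$
Applying (1) at the point of $\mathcal M$ nearest to $\widehat W$ gives $\mathcal E_n\le O_P(n^{-1/2})\mathcal E_n^{1/p}$, which is the stated rate. It remains to prove (2), with $p=2$ in the two special cases.

For the trace norm, $F$ is strongly convex.

For the rank constraint, put $Z=(\mathbb Exx^T)^{1/2}W$, so that $2\mathcal L=\|Z-Z_0\|^2+\text{const}$ for some $Z_0$. Each feasible $Z$ satisfies $Z=Z\Pi$ for an orthogonal projection $\Pi$ of rank $\theta$, and
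$$\|Z-Z_0\|^2=\|Z-Z_0\Pi\|^2+\|Z_0\|^2-\operatorname{tr}(Z_0^TZ_0\Pi).$$
At a maximizing $\Pi$, the Hessian of the last trace vanishes only along rotations within an eigenspace of $Z_0^TZ_0$. These are the tangent directions of the manifold of maximizers. The trace therefore drops quadratically away from that manifold, and (2) follows with $p=2$ (see also Josz and Ouyang, 2026).

In general,
$$T_\theta(W)=\min\{\tfrac12(\|E_3\|^2+\|E_4\|^2):W=E_1E_2^T+E_3E_4^T\},$$
where $E_1,E_2$ have $\theta$ columns and $E_3,E_4$ have $\min(d,L)$ columns. The SVD gives optimal factors that are bounded when $W$ is. Write $\omega=\frac12(\|E_3\|^2+\|E_4\|^2)$, and set
$$h=\mathcal L(W)+C\omega-F^*\qquad\text{or}\qquad h=(\mathcal L(W)-F^*,\ \omega+\zeta^2-\tau),$$
according to the form, with $\zeta$ a slack variable. This map has degree four and at most $4dL+1$ variables. Its zeros give points of $\mathcal M$. For feasible $W$, the SVD factors and a suitable $\zeta$ give $\|h\|=F(W)-F^*$. Theorem 1 now yields (2). ∎

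Our lower bounds use minimizers of the following kind.

**Definition 3.** A point $W^*\in\mathcal M$ is *flat of order* $p>2$ if:

1. $F(W)-F^*\ge c\|W-W^*\|^p$ near $W^*$;
2. some smooth curve with $W(0)=W^*$ and $W'(0)\ne0$ satisfies $F(W(t))-F^*=O(|t|^p)$;
3. some $B$ satisfies $\langle B,W-W^*\rangle<0$ for all $W\in\mathcal M\setminus\{W^*\}$.

## 3. Slow Rates for Multi-label Learning

In this section, we show that flat minimizers force slow rates, and then we construct them. From now on $d=L$, $1\le\theta<L$, and $k=L-\theta$.

A *standard instance* is a triple $(M,A,\tau)$, with $A$ symmetric, within distance $\delta$ of $(2I,I,k)$. Here $\delta>0$ is sufficiently small in terms of $L$. Its objective is $F=R+\phi$, where $C=1$ in the penalized form and
$$R(W)=\tfrac12\langle W-M,A^{-1}(W-M)\rangle.$$
All our constructions allow $\delta$ to be arbitrarily small.

**Lemma 4.** *Suppose that a standard instance has a flat minimizer of order $p$. Then there are a finitely supported distribution and a value of the regularization parameter such that, with probability at least $c$ for all large $n$,*
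$$\mathcal E_n\ge c\,n^{-\frac12-\frac1{2p-2}}\qquad\text{and}\qquad\operatorname{dist}(\widehat W,\mathcal M)\ge c\,n^{-\frac1{2p-2}}.\tag{3}$$
*The feature covariance is proportional to $A^{-1}$.*

**Proof.** Let $x$ be uniform on the vectors $\pm\frac14A^{-1/2}e_j$. Given $x$, let the labels be independent with
$$\Pr(y_l=1\mid x)=\tfrac12+\tfrac14(M^Tx)_l\in[\tfrac14,\tfrac34].$$
Then $\mathcal L(W/4)=R(W)/(256L)+\text{const}$. With radius $\tau/4$, or with $C=1/(64L)$, the population problem is a rescaling of the instance. It therefore has a flat minimizer $W^*$.

By property 1, $\mathcal M\setminus\{W^*\}$ is compact, so property 3 holds for an open set of $B$. After perturbing $B$ and possibly reversing the curve, we have $\langle B,W'(0)\rangle>0$.

Put $\xi=y-M^Tx/4$, so that $B_n=S_nM/4+\frac1n\sum_ix_i\xi_i^T$. Since $\mathbb E[\xi\mid x]$ is constant and $x$ is symmetric, $x\xi^T$ is centered and uncorrelated with $xx^T$. Its covariance is nonsingular, because
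$$\operatorname{Var}\langle B',x\xi^T\rangle\ge\tfrac3{16}\mathbb E\|B'^Tx\|^2\quad\text{for all }B'.$$
Hence the Gaussian limit of $\sqrt n(S_n,B_n)$ has $(0,B)$ in its support. For each $\eta>0$, the event
$$\|\sqrt nS_n\|+\|\sqrt nB_n-B\|<\eta$$
has probability bounded away from zero for large $n$. We work on this event, with $\eta$ a small constant. There $\sqrt n\Delta+\langle B,\cdot\rangle$ is $O(\eta)$-Lipschitz on the fixed ball.

Taking $W=W^*$ in (1) gives
$$0\le\sqrt n\,\mathcal E_n\le\langle B,\widehat W-W^*\rangle+O(\eta).$$
So $\mathcal E_n\to0$ and $\widehat W$ approaches $\mathcal M$. The inner product is at most $-c$ on $\mathcal M\setminus\{W^*\}$. For small $\eta$ it follows that $\widehat W\to W^*$, uniformly on the event.

Next take $W=W(t)$ in (1), with $t=c_0n^{-1/(2p-2)}$ and $c_0$ small. Then
$$\Delta(\widehat W)-\Delta(W^*)\le O(t^p)-\frac{ct}{\sqrt n}\le-\frac{ct}{2\sqrt n}.$$
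Since $\Delta$ is $O(n^{-1/2})$-Lipschitz, $\|\widehat W-W^*\|\ge c't$. Property 1 now gives (3). ∎

On this event, both $\widehat W$ and $W^*$ have spectral norm close to $1/2$. Restricting the predictors to spectral norm at most one therefore does not affect (3).

We next reduce the objective to a function of a subspace. Let $P=UU^T$ range over the orthogonal projections of rank $k$, where $U^TU=I_k$. Define
$$\nu=\|M^TU\|_*,\qquad\alpha=\operatorname{tr}(AP),\qquad f(P)=\nu-\frac\alpha2+\chi\,\frac{(\nu-\alpha-\tau)^2}{2\alpha},\tag{4}$$
where $\chi=0$ in the penalized form and $\chi=1$ in the constrained form.

**Lemma 5.** *Let $P^*$ be a global minimizer of $f$ for a standard instance. Suppose that in smooth local coordinates $(t,z)$ centered at $P^*$, with $t$ scalar,*
$$f-f(P^*)\asymp|t|^p+\|z\|^2,\qquad p>2.$$
*Then $F$ has a flat minimizer of order $p$.*

**Proof.** By interlacing, $T_\theta(W)=\min_P\|PW\|_*$. Hence $F=\min_PF_P$, where $F_P$ is the strongly convex function obtained by replacing $T_\theta(W)$ with $\|PW\|_*$.

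Take the polar decomposition $M^TU=O\Lambda$, with $O^TO=I_k$ and $\Lambda\succ0$. Set
$$W_P=M-\mu AUO^T,$$
where $\mu=1$ in the penalized form and $\mu=(\nu-\tau)/\alpha$ in the constrained form. This matrix depends smoothly on $(M,A,\tau,P)$. At $\delta=0$ we have $\Lambda=2I$, $\mu=1$ and $W_P=2I-P$.

For small $\delta$, we have $\mu>0$ and
$$U^TW_P=(\Lambda-\mu U^TAU)O^T,\qquad\Lambda-\mu U^TAU\succ0.$$
Thus $\|PW_P\|_*=\nu-\mu\alpha$, and $UO^T$ is a subgradient of $W\mapsto\|PW\|_*$ at $W_P$. Since $\nabla R(W_P)=-\mu UO^T$, the point $W_P$ minimizes $F_P$. The minimum is $\nu-\alpha/2$ in the penalized form and $(\nu-\tau)^2/(2\alpha)$ in the constrained form. In both cases it equals $f(P)-\chi\tau$. Consequently,
$$F(W)-F^*\ge\min_P\{f(P)-f(P^*)+c\|W-W_P\|^2\},\tag{5}$$
and $F(W_P)-F^*\le f(P)-f(P^*)$.

The map $P\mapsto W_P$ is $O(\delta)$-close in $C^2$ to $P\mapsto2I-P$, so it is an embedding. Put $W^*=W_{P^*}$. The image of the curve $z=0$ gives property 2.

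For $P$ near $P^*$, we have $f(P)-f(P^*)\ge c\|W_P-W^*\|^p$. For the other $P$, the distance $\|W-W_P\|$ is bounded below when $W$ is near $W^*$. So (5) and the triangle inequality give property 1.

Finally, let $B$ be the component of $-P^*$ normal to the manifold $\{W_P\}$ at $W^*$. Then $B=-P^*+O(\delta)$. The function $P\mapsto\langle B,W_P\rangle$ is critical at $P^*$, and it is $O(\delta)$-close in $C^2$ to
$$\langle-P^*,2I-P\rangle=\text{const}-\tfrac12\|P-P^*\|^2.$$
These $O(\delta)$ estimates depend only on $L$. Hence $P^*$ is its only maximizer. By (5), $\mathcal M\subseteq\{W_P\}$, which gives property 3. ∎

Our first construction shows that leaving even one singular value unregularized destroys the fast rate. Below, indices start at zero and $N$ denotes the nilpotent shift, $(Nu)_j=u_{j+1}$.

**Theorem 6.** *Let $1\le\theta\le L-3$. In each form, some standard instance has a flat minimizer of order $p=2(L-\theta+1)$. Hence (3) holds with this $p$.*

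**Proof.** We first find a flat minimum in a limiting problem, and then show that it can be preserved. For symmetric $H$ and $G$, take
$$M=2I+\varepsilon H,\qquad A=I+2\varepsilon H+\tfrac12\varepsilon^2G,\qquad\tau=k.$$
From $U^TM^2U=(2I+\varepsilon U^THU)^2+\varepsilon^2U^TH(I-P)HU$ we obtain
$$\nu=2k+\varepsilon\operatorname{tr}(HP)+\tfrac14\varepsilon^2\|(I-P)HP\|^2+O(\varepsilon^3).$$
By (4), $g_{\varepsilon,G}=4\varepsilon^{-2}(f-3k/2)+\operatorname{tr}G$ extends analytically to $\varepsilon=0$, with
$$g_{0,G}(P)=\|(I-P)HP\|^2+\beta(\operatorname{tr}HP)^2+\operatorname{tr}(G(I-P)),\qquad\beta=2\chi/k<1.$$

*The limiting problem.* Put $m=k+1$ and split $\mathbb R^L=\mathbb R^m\oplus\mathbb R^{\theta-1}$. Let $N$ be the shift on the first summand, extended by zero, and let $E$ project onto the second. Choose
$$H=\frac{N+N^T}{2\sqrt{1-\beta}},\qquad G_0=N^TN-H^2-\gamma E,$$
with $\gamma$ a large constant.

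On the submanifold $EP=0$, we have $I-P=uu^T+E$ for a unit vector $u\in\mathbb R^m$. Since $\operatorname{tr}H=0$, there $g_{0,G_0}$ equals, up to an additive constant,
$$\|Nu\|^2-(u^TNu)^2=\min_\lambda\|Nu-\lambda u\|^2.\tag{6}$$
This vanishes only at $u=\pm e_0$. Near that point, write $u$ as a multiple of
$$\tilde u=(1,\ t,\ t^2+z_2,\ \dots,\ t^{m-1}+z_{m-1}),$$
and put $z_1=0$. The entries of $N\tilde u-t\tilde u$ are $0$, then $z_{j+1}-tz_j$ for $1\le j\le m-2$, and finally $-t^m-tz_{m-1}$. This vector is orthogonal to $e_0$, so its norm is comparable to its distance from the line through $\tilde u$. Thus (6) is $\asymp t^{2m}+\|z\|^2$.

Near the submanifold, the range of $P$ is the graph of a linear map $w$ from $u^\perp\subset\mathbb R^m$ to $\mathbb R^{\theta-1}$. Up to a constant, the term containing $\gamma$ is $\gamma\operatorname{tr}(EP)$. Here $\operatorname{tr}(EP)\asymp\|w\|^2$ near the submanifold, and it is positive everywhere off it. The remaining terms are invariant under conjugation by $I-2E$, which sends $w$ to $-w$. They therefore differ from their values at $w=0$ by $O(\|w\|^2)$, with a constant independent of $\gamma$.

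Fix $\gamma$ large and append $w$ to $z$. Then $g_{0,G_0}$ has a unique global minimizer, near which
$$g_{0,G_0}-\min g_{0,G_0}\asymp t^{2m}+\|z\|^2.\tag{7}$$

*Passing to $\varepsilon>0$.* By (7), the Hessian in $z$ is positive definite at the origin. So for $(\varepsilon,G,t)$ near $(0,G_0,0)$ there is a smooth local minimizer $z(\varepsilon,G,t)$, with value $\psi(\varepsilon,G,t)$, and
$$g_{\varepsilon,G}-\psi\asymp\|z-z(\varepsilon,G,t)\|^2.$$
At $(\varepsilon,G)=(0,G_0)$, relation (7) gives $z(0,G_0,t)=O(t^m)$. It also shows that at $t=0$ the derivatives of $\psi$ in $t$ of orders $1,\dots,2m-1$ vanish, while that of order $2m$ is positive.

Let $0\le i,j<m$, and differentiate $\psi(0,G,t)$ at $G_0$ in the direction $e_ie_j^T+e_je_i^T$. Since $z$ is stationary, the result is
$$2(I-P)_{ij}=2u_iu_j+O(\|w\|^2)=2t^{i+j}(1+O(t)).$$
Choose one direction for each value $i+j=1,\dots,2m-2$. With respect to these directions and $t$, the map $(\partial_t\psi,\dots,\partial_t^{2m-1}\psi)$ has a triangular Jacobian with nonzero diagonal. By the implicit function theorem, for small $\varepsilon$ it vanishes at some $(G_\varepsilon,t_\varepsilon)$ tending to $(G_0,0)$.

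The derivative of order $2m$ stays positive on a fixed interval. On that interval,
$$\psi(\varepsilon,G_\varepsilon,t)-\psi(\varepsilon,G_\varepsilon,t_\varepsilon)\asymp(t-t_\varepsilon)^{2m}.$$
The resulting point minimizes $g_{\varepsilon,G_\varepsilon}$ on a fixed neighborhood. It is a global minimizer because $g_{\varepsilon,G_\varepsilon}\to g_{0,G_0}$ uniformly. Lemma 5 applies in the coordinates $t-t_\varepsilon$ and $z-z(\varepsilon,G_\varepsilon,t)$. ∎

Much flatter minimizers exist when both $\theta$ and $k$ are large. To find them, we encode equations as relations between subspaces, in the spirit of the universality theorem of Mnëv (1988).

A *program* of size $Q$ and length $s$ takes a $Q\times Q$ input $V_0=V$ and outputs $\Phi(V)=V_s$. Each $V_j$ is one of
$$KV_a^T,\qquad V_a^T+V_b,\qquad V_bV_a^T\qquad(a,b<j),$$
where $K$ is a constant matrix. Sums, products, transposes and multiplication by a constant matrix on either side each take $O(1)$ steps.

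**Lemma 7.** *Let $\Phi$ be a program with $(3s+2)Q\le\min(\theta,k)$. There is a standard instance for which, in both forms, $f$ has a global minimizer $P^*$ with local coordinates $(V,z)$ centered at $P^*$ such that*
$$f-f(P^*)\asymp\|\Phi(V)\|^2+\|z\|^2.$$

**Proof.** *Blocks and equations.* We distribute $Q\times Q$ matrix variables, called registers, among blocks. One block holds $V_0$. For each step $j$, one new block holds $V_j$ and $V_j'$, and another holds $V_j''$. Impose
$$V_j'=V_a^T,\qquad V_j''=V_b^T,$$
together with the appropriate one of
$$V_j=KV_j',\qquad V_j=V_j'+V_j''^T,\qquad V_j=V_j''^TV_j'.$$
For a step of the first type, take $b=a$. Assign each of the first two equations to the pair of blocks it involves, and the third to the two new blocks. Add a last block with no register, and assign the equation $V_s=0$ to it and the block of $V_s$. Each pair of blocks receives at most one equation.

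Now number the blocks by integers $a$. Let $Y_a$ be $I_Q$ stacked on top of the registers of block $a$. The equation of the pair $a,b$ can be written as
$$Y_a^T\Gamma_{ab}Y_b=0$$
with a constant matrix $\Gamma_{ab}$. Put $\Gamma_{ba}=\Gamma_{ab}^T$, and set all other blocks of $\Gamma$ to zero.

Call the rows occupied by the matrices $I_Q$ *base* coordinates, and the others *register* coordinates. There are $(2s+2)Q$ and $(3s+1)Q$ of them. Raise these numbers to $k$ and $\theta$ by adding blocks that consist of one coordinate and have no equations. Scale $\Gamma$ so that $I+\Gamma\succ0$.

*The instance.* Let $D$ be the diagonal matrix equal to $a$ on block $a$. Listing the base coordinates first, write $D=\operatorname{diag}(D_1,D_2)$. With $\Omega=(I+\Gamma)^{1/2}$ and $\varepsilon>0$ small, set
$$J=\varepsilon\Omega D\Omega^{-1},\qquad M=2I+J^T,\qquad A=I+J+J^T,\qquad\tau=k-\varepsilon\operatorname{tr}D_1.$$
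The polar decomposition $(2I+J)U=O\Lambda$ gives
$$e:=\nu-2k-\operatorname{tr}(JP)=\tfrac12\operatorname{tr}\big((U-O)\Lambda(U-O)^T\big)\ge0.$$
Since $\alpha=k+2\operatorname{tr}(JP)$, formula (4) becomes
$$f=\frac{3k}2+e+\chi\,\frac{(e+\varepsilon\operatorname{tr}D_1-\operatorname{tr}(JP))^2}{2\alpha}\ge\frac{3k}2.\tag{8}$$

For any sufficiently small $J$, we claim that
$$e\asymp\min_{K=K^T}\|JU-UK\|^2=\|(I-P)JP\|^2+\tfrac14\|P(J-J^T)P\|^2.\tag{9}$$
Indeed, $e\asymp\|U-O\|^2$. The choice $K=\Lambda-2I$ gives $JU-UK=(O-U)\Lambda$, which proves one inequality. For the other, the optimal $K$ is the symmetric part of $U^TJU$. It is small, so $U$ is the polar factor of $U(2I+K)$. The polar factor is Lipschitz on compact sets of full-rank matrices, and hence $\|U-O\|=O(\|JU-UK\|)$.

*Local form.* Parametrize the range of $P$ as the column space of $\Omega Y$, where $Y=\binom{I_k}{Z}$ and $Z\in\mathbb R^{\theta\times k}$ is small. The entries of $Z$ whose row and column lie in the same block are exactly the registers. Collect the other entries in $Z_{\rm out}$. We have
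$$J\Omega Y=\varepsilon\Omega YD_1+\varepsilon\Omega\binom0{D_2Z-ZD_1}.$$
Different blocks have different values of $D$, so
$$\|(I-P)JP\|\asymp\|D_2Z-ZD_1\|\asymp\|Z_{\rm out}\|.$$

If $Z_{\rm out}=0$, then $J\Omega Y=\varepsilon\Omega YD_1$. In that case $\operatorname{tr}(JP)=\varepsilon\operatorname{tr}D_1$, and the $(a,b)$ block of $(\Omega Y)^T(J-J^T)\Omega Y$ is
$$\varepsilon(b-a)\,Y_a^T\Gamma_{ab}Y_b.$$
In general, both identities hold up to $O(\|Z_{\rm out}\|)$. Thus (8) and (9) give, in both forms,
$$f-\frac{3k}2\asymp\|Z_{\rm out}\|^2+\sum_{a<b}\|Y_a^T\Gamma_{ab}Y_b\|^2.$$
The right side vanishes at $Z=0$, so this point is a global minimizer by (8).

Each register other than $V_0$ is defined by one equation in terms of earlier registers. Replacing it by the residual of that equation is a triangular change of coordinates. Let $z$ consist of these residuals and $Z_{\rm out}$. The one remaining residual is $V_s=\Phi(V)+O(\|z\|)$, which proves the lemma. ∎

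A chain of equations $v_{a+1}=v_a^2$ is the classical source of high-order vanishing (see Kollár, 1999). Using one program step for each squaring would give order $2^{\Theta(L)}$. Instead, we perform $q^2$ successive squarings inside a single product of matrices of size $3q$. The unwanted terms of the product are made to have higher order. This is the idea behind Strassen's (1987) degeneration of matrix multiplication to independent scalar products.

**Lemma 8.** *For each $q\ge2$, there is a program of size $3q$ and length $O(\log q)$ such that, in local coordinates $(t,z)$ centered at $V=0$,*
$$\|\Phi(V)\|\asymp|t|^{2^{q^2}}+\|z\|.$$

**Proof.** Let $\Pi$ project onto the first $q$ coordinates, and put $\bar V=\Pi V\Pi$. Number the cells of this corner column by column: $v_a=V_{i,\ell}$ for $a=q\ell+i$ and $0\le i,\ell<q$. The matrix
$$V^+=N\bar V+e_{q-1}e_0^T\bar VN^T$$
is supported on the corner and holds $v_{a+1}$ in cell $a$, where $v_{q^2}=0$.

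Let $\sigma$ be the shear that moves row $i$ cyclically $i$ places to the right. For each binary digit $b$, we can shift by $2^b$ the rows whose index has that digit equal to one. This takes $O(1)$ steps, using diagonal projections on the left and a permutation on the right. Hence $\sigma$ and $\sigma^{-1}$ take $O(\log q)$ steps. Define
$$X=\sigma^2\bar V,\qquad X'=\big(\sigma((\sigma\bar V)^T)\big)^T,\qquad\Psi(V)=\Pi\,\sigma^{-1}(XX')\,\Pi.$$
The entry $\bar V_{i,\ell}$ sits at $(i,2i+\ell)$ in $X$ and at $(2i+\ell,i+\ell)$ in $X'$. None of these indices wraps around. Therefore, on the corner,
$$\Psi(V)_{i,\ell}=\sum_{r\in\mathbb Z}\bar V_{i,\ell+r}\,\bar V_{i+r,\ell-r},\tag{10}$$
where entries outside the corner are zero. Our program is
$$\Phi(V)=(V-\bar V)+V^+-\Psi(V).$$

Let $t=v_0$, and let $z$ consist of all entries of $\Phi$ except that in cell $q^2-1$. The linear part of $V\mapsto(t,z)$ permutes the entries of $V$, so these are local coordinates.

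To find the curve $z=0$, put $V=\bar V$ and $v_a=t^{2^a}w_a$, with $w_0=1$. In cell $a$, the term $r=0$ of (10) is $v_a^2$. Every other term has a factor from a later column, which is divisible by $t^{2^{a+1}}$, and a second factor divisible by $t$. Hence cell $a$ of $\Psi$ equals
$$t^{2^{a+1}}\big(w_a^2+t\,h_a(t,w)\big)$$
for a polynomial $h_a$. The system
$$w_{a+1}=w_a^2+t\,h_a(t,w),\qquad0\le a<q^2-1,$$
has the solution $w_a\equiv1$ at $t=0$, where its Jacobian is triangular with unit diagonal. So the curve $z=0$ is given by $w_a=1+O(t)$.

On this curve, the remaining entry of $\Phi$ is $-t^{2^{q^2}}(1+O(t))$. Off the curve it changes by $O(\|z\|)$. ∎

**Theorem 9.** *There is an absolute constant $c_1>0$ with the following property. If $m=\min(\theta,L-\theta)$ is sufficiently large, then some standard instance has, in both forms, a flat minimizer of order*
$$p\ge2^{c_1m^2/\log^2m}.$$
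*Hence (3) holds with this $p$, on one distribution for both forms.*

**Proof.** Let $q=\lfloor c_2m/\log m\rfloor$ for a small absolute constant $c_2$. The program of Lemma 8 then satisfies the size condition of Lemma 7. Together they give the hypothesis of Lemma 5 with $p=2^{q^2+1}$. Lemma 4 gives (3). ∎

Theorems 6 and 9 rule out an $O(\log n/n)$ excess risk bound for tail-sum ERM, even with constants that depend on the dimension and the distribution. Assuming exponential decay of the tails, with an unspecified constant, does not help, because here they vanish beyond the fixed index $L$.

The examples also show where localization fails. To give such a rate, it needs the variance of the excess loss to be bounded by a multiple of its mean. In the constrained form, along $W(t)$, the variance has order $t^2$ while the mean has order $|t|^p$.

## 4. Algorithm

In this section, we apply the same constructions to the penalized training objective. Flatness already occurs with two labels. Take $\theta=1$, a small $\varepsilon>0$, and
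$$M=\begin{bmatrix}2&0\\\varepsilon&2\end{bmatrix},\qquad A=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}.$$
This is the choice $J=\varepsilon N$ in the proof of Lemma 7. For $P=uu^T$ with $u=(\cos t,\sin t)$, formulas (8) with $\chi=0$, (9) and (6) give $f-\frac32\asymp\sin^4t$. The minimizer is thus flat of order four, although the quadratic loss has condition number only $(1+\varepsilon)/(1-\varepsilon)$.

### 4.1 Optimization

Conditional singular value thresholding is the proximal gradient iteration
$$W_j\in\arg\min_W\ \frac1{2\eta_j}\big\|W-W_{j-1}+\eta_j\nabla\widehat{\mathcal L}(W_{j-1})\big\|^2+CT_\theta(W).\tag{11}$$
Let $b$ be the Lipschitz constant of $\nabla\widehat{\mathcal L}$. We allow any step sizes $0<\eta_j\le\bar\eta<1/b$, including constant and geometrically decreasing ones.

If the design has full column rank and the steps are constant, the gradient method converges linearly from every start. So does (11) with $\theta=0$. The next theorem shows that the tail sum loses this property.

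**Theorem 10.** *Let $p$ be as in Theorem 6 or Theorem 9. There are $2L$ training examples, with binary labels and a design of condition number arbitrarily close to one, and a value of $C$, with the following property. The objective $\widehat F=\widehat{\mathcal L}+CT_\theta$ has a global minimizer $W^*$ such that, for every large $r$, some start with $\|W_0-W^*\|=O(r^{-1/(p-2)})$ gives*
$$\operatorname{dist}(W_r,\arg\min\widehat F)\ge c\,r^{-\frac1{p-2}},\qquad\widehat F(W_r)-\min\widehat F\ge c\,r^{-1-\frac2{p-2}}.$$

**Proof.** Take the standard instance from the relevant theorem. Let the rows of the label matrix and of the design be given by
$$Y=\binom I0,\qquad X=\binom{X_1}{X_2},\qquad X_1=\tfrac1{16}M^TA^{-1},\qquad X_2=\big(\tfrac14A^{-1}-X_1^TX_1\big)^{1/2}.$$
Then $X^TX=A^{-1}/4$ and $X^TY=X^TXM/4$. Hence $\widehat{\mathcal L}(W/4)=R(W)/(128L)+\text{const}$. With $C=1/(32L)$, the function $\widehat F$ has a flat minimizer $W^*$ of order $p$.

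Comparing $W_j$ with $W_{j-1}$ in (11) gives
$$\widehat F(W_{j-1})-\widehat F(W_j)\ge\tfrac12(1/\bar\eta-b)\|W_j-W_{j-1}\|^2.$$
Start at $W_0=W(t)$. Summing over $j$ and using the Cauchy–Schwarz inequality, we get
$$\|W_r-W_0\|^2=O(rt^p).$$
Take $t=c_0r^{-1/(p-2)}$ with $c_0$ small. Then $\|W_r-W_0\|\le\frac12\|W_0-W^*\|$, and so $\|W_r-W^*\|\asymp t$. Property 1 of Definition 3 gives both bounds. ∎

In particular, from some starts at distance $t$ from the optimum, halving the distance takes at least $c\,t^{2-p}$ iterations.

## 5. Comparison of Different Norms

The table gives the worst rate of $\mathcal E_n$ over fixed distributions and fixed regularization parameters, with $d=L$. In the last row, $\theta/L$ stays in a compact subinterval of $(0,1)$.

| Regularizer | Worst rate | Theorems |
|---|---|---|
| Trace norm | $O_P(1/n)$ | 2 |
| Rank constraint | $O_P(1/n)$ | 2 |
| Tail sum, $1\le\theta\le L-3$ | no faster than $n^{-\frac12-\frac1{4(L-\theta)+2}}$ | 6 |
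| Tail sum, $\theta$ proportional to $L$ | $n^{-\frac12-\epsilon}$, with $2^{-O(L^2)}\le\epsilon\le2^{-\Omega(L^2/\log^2L)}$ | 2, 9 |

The last row covers the ratios $\theta/L$ from 20% to 80% used in the experiments of Xu et al. (2014). The second row shows that nonconvexity alone does not explain the slowdown.

The lower bounds concern specially constructed distributions on which the regularizer is active. They do not describe typical data, or estimators whose penalty tends to zero with $n$.

## 6. Conclusion

In this paper, we have bounded from both sides the worst convergence rate of tail-sum multi-label learning on a fixed distribution. The tail sum lies between two regularizers with rate $1/n$, yet its own exponent can be arbitrarily close to $1/2$, and its thresholding algorithm has no linear rate. For $\theta$ proportional to $L$, the worst exponent is $\frac12+2^{-L^{2-o(1)}}$. We have not removed the factor $\log^2L$ between the two bounds, nor determined the worst exponent for bounded $\theta$.

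## References

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

R. Chen, D. Sun, and L. Zhang. On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709, 2025.

B. Eltzner and S. F. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Annals of Statistics*, 47, 2019.

Y. Hu, D. Zhang, J. Ye, X. Li, and X. He. Fast and accurate matrix completion via truncated nuclear norm regularization. *IEEE TPAMI*, 35, 2013.

C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

K. Kurdyka and S. Spodzieja. Separation of real algebraic sets and the Łojasiewicz exponent. *Proceedings of the AMS*, 142, 2014. The inequality used here is restated as (KS₂) in arXiv:1412.5088.

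J. Li, Y. Liu, and W. Wang. Semi-supervised vector-valued learning: improved bounds and algorithms. arXiv:1909.04883, 2019.

S. Mendelson. Obtaining fast error rates in nonconvex situations. *Journal of Complexity*, 24, 2008a.

S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory*, 54, 2008b.

S. Mendelson and R. C. Williamson. Agnostic learning nonconvex function classes. *COLT*, 2002.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 1988.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 2000.

S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. arXiv:1001.2957, 2010.

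C. Xu, T. Liu, D. Tao, and C. Xu. Local Rademacher complexity for multi-label learning. arXiv:1410.6990, 2014.

H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon. Large-scale multi-label learning with missing labels. *ICML*, 2014.

P. Yu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz exponent via inf-projection. *Foundations of Computational Mathematics*, 22, 2022.
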